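# The Smallest Loss of Unfaithful Population Decoding with Single-Peaked Tuning and Limited-Range Correlation

Claude

*Autonomous unpublished manuscript*

This study determines how much accuracy must be lost when a neural population is decoded with a wrong noise model, even if the tuning function is chosen to suit the decoder. We consider a dense homogeneous array with additive gaussian noise of limited-range (nearest-neighbor Markov) correlation, and we compare decoding errors in the small-noise limit. The tuning function is single-peaked, and radially symmetric if the array has more than one dimension. For every dimension and every ratio of tuning width to correlation length, we find the exact minimum loss of the decoder that neglects correlation, and a tuning function that attains it. In one dimension, the worst-case error over all correlation lengths is at least $25/9$ times that of faithful decoding, with equality for cosine-cubed tuning. We then optimize jointly over the tuning function and all readouts that do not depend on the correlation length. This minimax problem is also solved exactly in every dimension. In one dimension its value is about 1.146.

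## 1 Introduction

Wu, Nakahara, and Amari (2001) compared maximum likelihood inference under the faithful encoding model (FMLI) with inference under an unfaithful model that treats the neurons as independent (UMLI). For the limited-range correlation $A_{ij}=b^{|i-j|}$ with $b$ fixed, they found that the two methods have the same error in a large population. In that limit the correlation length is negligible relative to the tuning width. They also simulated a simplified model of Yoon and Sompolinsky (1999), in which the two lengths stay comparable, and UMLI remained close to FMLI. They pointed out that many other unfaithful models could be chosen.

This suggests two questions. Can a well-chosen bell-shaped tuning function make UMLI as accurate as FMLI when the correlation length is not negligible? If not, can a better unfaithful model do so at all correlation lengths at once?

Later studies evaluated the cost of neglecting correlation in neural fields and in heterogeneous populations (Wu, Amari, & Nakahara, 2002; Shamir & Sompolinsky, 2006; Averbeck, Latham, & Pouget, 2006; Hendler, Segev, & Shamir, 2026). In statistics, the same cost is the inefficiency of ordinary least squares. There are conditions for it to vanish asymptotically (Grenander, 1954), bounds for the worst regressor (Watson, 1955), and calculations for particular regressors with autoregressive noise (Anděl, 1970; Chipman, 1979). Wiens (2025) studied minimax properties of least squares among generalized least squares estimators. Our questions concern the *best* regressor under a shape constraint. For this problem we know of no earlier lower bound on the error ratio other than the trivial value 1.

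The obstacle is that the slope of a single-peaked function cannot have a narrow frequency spectrum. A related uncertainty principle, for nonnegative functions in three dimensions, was proved by Ferraresso and Marletta (2026). Here we need a sharp inequality that contains the nonlocal noise covariance. We prove such an inequality, and it answers both questions in the negative, with exact constants. The slope of the optimal tuning function turns out to be a combination of just two principal components of the noise on its support.

In section 2.1, the model and the loss are defined. In section 2.2, we find the smallest loss of UMLI at each correlation length. In section 2.3, the tuning function and the unfaithful model are optimized together. Section 3 compares the optimal values with those of familiar tuning functions, and section 4 gives conclusions. The main inequality is proved in the appendix.

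## 2 The Smallest Loss of Unfaithful Decoding

**2.1 The Encoding Model and the Loss of a Decoder.** Let the preferred stimuli $c_i$ form the lattice $\epsilon\mathbb Z^d$. A stimulus displaced by $x$ along the first axis evokes responses $r_i$ with means $f_i(x)=f(c_i-xe_1)$ and gaussian noise of covariance $\sigma^2\mathbf A$. We take $\mathbf A^{-1}$ proportional to $\lambda^2-\Delta_\epsilon$, where $\Delta_\epsilon$ is the nearest-neighbor Laplacian and $1/\lambda$ is the correlation length. For $d=1$ this is exactly the model $b^{|i-j|}$ (see Abbott & Dayan, 1999), with $(1-b)^2/b=\lambda^2\epsilon^2$.

A gaussian decoding model with the correct means and a fixed covariance leads to an equation

$$\sum_i[r_i-f_i(\hat x)]\,v_i(\hat x)=0 .$$

So does the recurrent network discussed by Wu et al. (2001). We call $v$ the *readout*. Linearizing in the noise gives the decoding error $\sigma^2\,\mathbf v^T\mathbf A\mathbf v/(\mathbf v^T\mathbf f')^2$. UMLI has $\mathbf v=\mathbf f'$, and FMLI has $\mathbf v=\mathbf A^{-1}\mathbf f'$. Their errors are the generalized Cramér-Rao bound and the Cramér-Rao bound of Wu et al. (2001, equations 2.30 and 2.29).

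We work throughout with the dense array, in which sums are replaced by integrals. Write $\partial f=\partial f/\partial c_1$ and $A_\lambda=(\lambda^2-\Delta)^{-1}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathbb R^d)$. A readout is any $v\in L^2$ with $\langle v,\partial f\rangle\ne0$. Its *loss* is its error divided by that of FMLI:

$$\Lambda(f,v,\lambda)=\frac{\langle v,A_\lambda v\rangle\,\big(\lambda^2\|\partial f\|^2+\|\nabla\partial f\|^2\big)}{\langle v,\partial f\rangle^2}. \tag{2.1}$$

We call a nonzero function $f$ in the Sobolev space $H^2(\mathbb R^d)$ *single-peaked* in the following cases:

- For $d=1$, it is nondecreasing up to some point and nonincreasing afterward.
- For $d\ge2$, it is a nonincreasing function of $|c|$.

A constant background rate would not change equation 2.1.

Let $s=|\omega|^2$ be the squared spatial frequency, and let $E$ denote the average under the density $|\widehat{\partial f}(\omega)|^2/\|\partial f\|^2$, with the unitary Fourier transform. Put $m=m(f)=E[s]$. We use $m^{-1/2}$ as the tuning width. The loss of UMLI is

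$$\rho(f,\lambda)=(\lambda^2+m)\,E\Big[\frac1{\lambda^2+s}\Big]
=1+\frac12E\Big[\frac{(s-\tilde s)^2}{(\lambda^2+s)(\lambda^2+\tilde s)}\Big], \tag{2.2}$$

where $\tilde s$ is an independent copy of $s$. It decreases to 1 as $\lambda\to\infty$, in agreement with Wu et al. (2001). A common rescaling of all lengths preserves both the loss and the number $\lambda^2/m$, which is the squared ratio of tuning width to correlation length.

**2.2 The Smallest Loss of UMLI.** We first describe the optimal tuning functions. From now on $r=|c|$ and $\nu=d/2$. Let $J_\nu$, $I_\nu$, and $K_\nu$ be the usual Bessel functions, and let $j_{\nu,k}$ be the $k$th positive zero of $J_\nu$ (see Watson, 1944).

For $w>0$, let $\alpha_1<\alpha_2$ be the first two positive roots of

$$\frac{\alpha J_{\nu-1}(\alpha)}{J_\nu(\alpha)}=-\gamma,\qquad \gamma=\frac{wK_{\nu-1}(w)}{K_\nu(w)}. \tag{2.3}$$

The left side has a negative derivative between its poles. Hence $j_{\nu-1,k}<\alpha_k<j_{\nu,k}$, and the roots are analytic in $w$. Define

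$$U_k(r)=\frac{\sqrt r\,J_\nu(\alpha_kr)}{J_\nu(\alpha_k)},\qquad
f_w(r)=\int_r^1t^{-(d-1)/2}\,[U_1(t)-U_2(t)]\,dt \tag{2.4}$$

for $r\le1$, and set $f_w=0$ for $r>1$. With $a_k=w^2+\alpha_k^2$ and $n_k=1+\gamma(\gamma+d)/\alpha_k^2$, put

$$m_w=\frac{n_1\alpha_1^2+n_2\alpha_2^2}{n_1+n_2},\qquad
\tau_d(w)=\frac{w^2}{m_w},\qquad
\rho_d(w)=1+\frac{(m_w-\alpha_1^2)(\alpha_2^2-m_w)}{a_1a_2}. \tag{2.5}$$

**Theorem 1.** *For every $d\ge1$, the function $\tau_d$ is an increasing bijection of $(0,\infty)$. If $f$ is single-peaked and $\lambda^2/m(f)=\tau_d(w)$, then*

$$\rho(f,\lambda)\ge\rho_d(w)>1 .$$

*The function $f_w$ is single-peaked, with $m(f_w)=m_w$ and $\rho(f_w,w)=\rho_d(w)$. Thus the bound is attained at every ratio of tuning width to correlation length.*

Put $B=w^2+\alpha_1^2+\alpha_2^2$ and $C=a_1a_2$. The main step is to show that every single-peaked $f$, of any width, satisfies

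$$m(f)+C\,E\Big[\frac1{w^2+s}\Big]\ge B, \tag{2.6}$$

with equality for $f_w$.

*2.2.1 The Radially Symmetric Case.* For radial $f$, put $g(r)=-r^{(d-1)/2}f'(r)\ge0$. The angular part of $\partial f$ is a spherical harmonic of degree one. Separation of variables therefore turns $-\Delta$ into

$$H=-\frac{d^2}{dr^2}+q(r),\qquad q(r)=\frac{d^2-1}{4r^2},$$

with form domain $H^1_0(0,\infty)$, acting on $g$. The operator $\mathcal G=(w^2+H)^{-1}$ has the kernel $I(\min(r,t))\,K(\max(r,t))$, where $I(r)=\sqrt r\,I_\nu(wr)$ and $K(r)=\sqrt r\,K_\nu(wr)$. Define

$$\kappa=-\frac{K'}{K},\qquad y(r)=\frac1{K(r)}\int_r^\infty Kg,\qquad\text{so that}\quad y'=\kappa y-g. \tag{2.7}$$

Since $I(r)/K(r)=\int_0^rK^{-2}$, Fubini's theorem gives $\langle g,\mathcal Gg\rangle=\int y^2$. Thus equation 2.6 follows from the next inequality, which is proved in the appendix.

**Proposition 1.** *Every nonnegative $g\in H_0^1(0,\infty)$ satisfies*

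$$Q(g)=\int_0^\infty\big[g'^2+(q-B)g^2+Cy^2\big]\,dr\ \ge\ 0. \tag{2.8}$$

We now check equality for $f_w$. Let $H_R$ be the operator $H$ on $(0,R)$ with the boundary condition $U'(R)+\kappa(R)U(R)=0$. Because $K$ satisfies this condition, $(w^2+H_R)^{-1}$ has the same kernel as $\mathcal G$, restricted to $(0,R)$. The eigenfunctions of $H_R$ are therefore principal components of the noise in the ball of radius $R$.

For $R=1$, the boundary condition is equation 2.3. The eigenvalues of $H_1$ are the squares of its positive roots $\alpha_1<\alpha_2<\alpha_3<\cdots$, and the first two eigenfunctions are $U_1$ and $U_2$. Let $g\in H_0^1(0,1)$ have any sign, and let $g_k$ be its coefficients in the orthonormal eigenbasis. Then

$$Q(g)=\sum_k\Big(\alpha_k^2-B+\frac{C}{w^2+\alpha_k^2}\Big)g_k^2
=\sum_{k\ge3}\frac{(\alpha_k^2-\alpha_1^2)(\alpha_k^2-\alpha_2^2)}{w^2+\alpha_k^2}\,g_k^2 . \tag{2.9}$$

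The function $U_1-U_2$ has a double zero at 1, and it is positive on $(0,1)$ by lemma 1 of the appendix. Hence $f_w$ is single-peaked and gives equality in equation 2.6. Lommel's integral gives $\int_0^1U_k^2=n_k/2$, so $m(f_w)=m_w$. It follows that

$$\rho(f_w,w)=\frac{(w^2+m_w)(B-m_w)}{C}=\rho_d(w).$$

*2.2.2 The Asymmetric One-Dimensional Case.* Place a maximum of $f$ at the origin. The functions $g_\pm(r)=\mp f'(\pm r)$ are nonnegative and belong to $H_0^1(0,\infty)$. The kernel of $A_w$ is $e^{-w|r-t|}/(2w)$, and that of $\mathcal G$ is $(e^{-w|r-t|}-e^{-w(r+t)})/(2w)$. Therefore

$$\langle f',A_wf'\rangle=\langle g_+,\mathcal Gg_+\rangle+\langle g_-,\mathcal Gg_-\rangle
+\frac1{2w}\Big(\int_0^\infty e^{-wr}(g_+-g_-)\,dr\Big)^2 .$$

The other terms of equation 2.6, multiplied by $\|f'\|^2$, are additive over the two half-lines. So equation 2.6 follows from $Q(g_+)+Q(g_-)\ge0$.

*2.2.3 Completion of the Proof.* Suppose that $\lambda^2/m(f)=\tau_d(w)$. Rescale lengths so that $\lambda=w$. Then $m(f)=m_w$, and equation 2.6 gives $\rho(f,w)\ge\rho_d(w)$.

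It remains to prove that $\tau_d$ is an increasing bijection. Rescaling equation 2.6 to $\lambda=1$ shows that $f_w(c/w)$ minimizes

$$\frac{m(f)}{C_w}+E\Big[\frac1{1+s}\Big],\qquad C_w=\frac{a_1a_2}{w^4},$$

among single-peaked functions. This minimizer has $m=1/\tau_d(w)$.

The number $1/C_w$ is the product of the two largest eigenvalues of $(1+H)^{-1}$ compressed to $L^2(0,w)$. It is nondecreasing in $w$ by the min-max principle. Being analytic and nonconstant, it is strictly increasing. For two values $w$ and $\tilde w$, compare each minimizer with the other and add the two inequalities. This gives

$$\Big(\frac1{\tau_d(w)}-\frac1{\tau_d(\tilde w)}\Big)\Big(\frac1{C_w}-\frac1{C_{\tilde w}}\Big)\le0,$$

so $\tau_d$ is nondecreasing. Since $j_{\nu-1,1}^2<m_w<j_{\nu,2}^2$, its limits at the two ends are $0$ and $\infty$. By analyticity it is strictly increasing. This proves theorem 1. ∎

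**Corollary 1.** *Over all single-peaked $f$ on $\mathbb R^d$,*

$$\min_f\ \sup_{\lambda>0}\rho(f,\lambda)=\frac14\Big(\frac{j_{\nu-1,1}}{j_{\nu-1,2}}+\frac{j_{\nu-1,2}}{j_{\nu-1,1}}\Big)^2. \tag{2.10}$$

*Proof.* As $w\to0$, we have $\gamma\to0$ and $\alpha_k\to j_{\nu-1,k}$. Hence $\rho_d(w)$ tends to the right side, and theorem 1 gives the lower bound.

Define $f_0$ by equation 2.4 with $\alpha_k=j_{\nu-1,k}$. It is a limit of the $f_w$ and is single-peaked. Its two terms are orthogonal Dirichlet eigenfunctions of the unit ball, and their gradients have equal norms. Thus

$$\|f_0\|^2:\|\nabla f_0\|^2:\|\Delta f_0\|^2=(\alpha_1^{-2}+\alpha_2^{-2}):2:(\alpha_1^2+\alpha_2^2).$$

By equation 2.2 and radial symmetry,

$$\sup_\lambda\rho(f_0,\lambda)=E[s]\,E[1/s]=\frac{\|f_0\|^2\|\Delta f_0\|^2}{\|\nabla f_0\|^4},$$

which is the stated value. ∎

**2.3 The Best Unfaithful Model.** We now allow any readout that is fixed without knowledge of $\lambda$. Put

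$$L_d(w)=\tau_d(w)\,[\rho_d(w)-1].$$

This function is positive and continuous. It is $O(w^2)$ at zero and $O(w^{-2})$ at infinity, so it has a maximizer $w_*$.

**Theorem 2.** *Over all single-peaked $f$ on $\mathbb R^d$ and all readouts $v$,*

$$\min_{f,\,v}\ \sup_{\lambda>0}\Lambda(f,v,\lambda)=\frac1{1-L_d(w_*)}>1. \tag{2.11}$$

*The minimum is attained by $f=f_{w_*}$ and $v=\partial f-w_*^2A_{w_*}\partial f$.*

*Proof.* We look for a least favorable mixture of noises, as in robust matched filtering (Verdú & Poor, 1984). In frequency variables,

$$\Lambda(f,v,\lambda)=\frac{\|\partial f\|^2}{\langle v,\partial f\rangle^2}\int\frac{\lambda^2+m}{\lambda^2+s}\,|\hat v|^2\,d\omega .$$

Let $\Lambda_\infty$ and $\Lambda_0$ be its limits as $\lambda\to\infty$ and $\lambda\to0$. They are obtained by replacing the fraction in the integral by $1$ and by $m/s$, respectively. Convexity of the reciprocal gives

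$$\frac{\lambda^2+m}{\lambda^2+s}\le\frac{\lambda^2}{\lambda^2+m}+\frac{m}{\lambda^2+m}\cdot\frac ms .$$

Hence $\sup_\lambda\Lambda=\max(\Lambda_0,\Lambda_\infty)$. For every $\tau>0$, the Cauchy-Schwarz inequality with weight $1+\tau m/s$ yields

$$\sup_\lambda\Lambda\ \ge\ \frac{\Lambda_\infty+\tau\Lambda_0}{1+\tau}\ \ge\ \frac1{\Psi_f(\tau)}, \tag{2.12}$$

where

$$\Psi_f(\tau)=(1+\tau)\,E\Big[\frac s{s+\tau m}\Big]=1-\tau\big[\rho(f,\sqrt{\tau m})-1\big]>0 .$$

By theorem 1, $\Psi_f(\tau_d(w))\le1-L_d(w)$, with equality for $f=f_w$. Taking $w=w_*$ proves the lower bound.

For attainment, put $\tau_*=\tau_d(w_*)$. For every $w$,

$$\Psi_{f_w}(\tau_*)\le1-L_d(w_*)\le1-L_d(w)=\Psi_{f_w}(\tau_d(w)).$$

Recall that $\tau_d$ is strictly increasing. By the mean value theorem, $\Psi_{f_w}'$ is nonnegative somewhere between $\tau_*$ and $\tau_d(w)$ if $w>w_*$, and nonpositive somewhere between them if $w<w_*$. Now

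$$\Psi_f'(\tau)=E\Big[\frac{s(s-m)}{(s+\tau m)^2}\Big]. \tag{2.13}$$

For $f=f_w$ this is jointly continuous in $(w,\tau)$, because $w\mapsto f_w$ is continuous in $H^2$. Letting $w\to w_*$ from both sides gives $\Psi'_{f_{w_*}}(\tau_*)=0$.

The stated readout has $\hat v=\widehat{\partial f}\,s/(s+\tau_*m)$. It gives equality in the Cauchy-Schwarz step of equation 2.12 at $\tau=\tau_*$. For this readout, $\Lambda_\infty-\Lambda_0$ is a multiple of the expression in equation 2.13, so it vanishes. Both inequalities in equation 2.12 are therefore equalities. ∎

The optimal readout is the slope of the tuning function minus a local average of that slope. It is maximum likelihood inference under the unfaithful noise spectrum $1+w_*^2/s$, which mixes independent noise with noise of infinite correlation length. It can be implemented by any recurrent network whose stationary condition has these weights.

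The guarantees of corollary 1 and theorem 2 extend to mixed noise. Indeed, a bound $\Lambda\le\Gamma$ for a covariance $A$ is equivalent to

$$\frac{\langle v,Av\rangle}{\langle v,\partial f\rangle^2}\le\Gamma\,\frac{\langle u,Au\rangle}{\langle u,\partial f\rangle^2}\quad\text{for every readout }u .$$

This condition is linear in $A$. If it holds for all $A_\lambda$, it also holds for independent noise and for every nonnegative combination of these covariances.

## 3 Performance Comparison

**3.1 The Case for the Optimal Tuning Function.** For $d=1$, equation 2.3 becomes $\alpha\cot\alpha=-w$, and

$$f_w(c)=\frac{\cos\alpha_1c-\cos\alpha_1}{\alpha_1\sin\alpha_1}-\frac{\cos\alpha_2c-\cos\alpha_2}{\alpha_2\sin\alpha_2},\qquad |c|\le1 .$$

After normalization, this shape passes from $\cos^3(\pi c/2)$ for long correlation lengths ($w\to0$) to $\cos^4(\pi c/2)$ for short ones ($w\to\infty$). In the latter limit $\alpha_k\to k\pi$ and $m_w\to8\pi^2/5$, so that $\rho_1-1\sim9/(16\tau_1^2)$. Numerical evaluation of equation 2.5 gives the following values.

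| $w$ | $\lambda^2/m$ | Smallest loss of UMLI |
|---|---|---|
| $\to0$ | $\to0$ | $25/9$ |
| 1 | 0.080 | 1.760 |
| 2 | 0.313 | 1.358 |
| 3 | 0.694 | 1.183 |
| 4 | 1.217 | 1.101 |

Numerically, $w_*\approx3.1$ and $L_1(w_*)\approx0.127$. The constant in theorem 2 is then about 1.146. For $d=2$ and $d=3$, the constant in corollary 1 is about 1.865 and exactly $25/16$, respectively.

**3.2 The Case for Other Tuning Functions.** For gaussian tuning, $s$ has a gamma distribution with shape $d/2+1$. The worst-case loss of UMLI is then $E[s]\,E[1/s]=1+2/d$. In one dimension, reshaping the tuning function can therefore lower this loss only from 3 to $25/9$.

The triangular tuning function is not in $H^2$. Its Fisher information in the dense array is infinite, and so is the ratio in equation 2.1.

Nonnegative firing rates alone would not imply theorem 1. For $d=1$, let $f(c)=\chi(c/\ell)(1+\cos c)$, where $\chi$ is a smooth nonnegative bump. Then

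$$E[(s-1)^2]=\frac{\|f'''+f'\|^2}{\|f'\|^2}\to0\qquad(\ell\to\infty).$$

Hence $m\to1$, and equation 2.2 gives $\rho(f,\lambda)\to1$ for each fixed $\lambda$.

## 4 Conclusions and Discussions

We have determined how far the efficiency of unfaithful decoding can be extended within the limited-range model. For single-peaked tuning, the loss of UMLI can approach 1 only if the ratio of correlation length to tuning width approaches zero. Theorem 1 gives the exact minimum at every ratio, and theorem 2 gives the exact loss that remains when the decoding model is also optimized but the correlation length is unknown.

In one dimension, the two design choices differ greatly in value. Replacing gaussian tuning by the best shape lowers the worst-case excess error of UMLI from 200% to about 178%. Optimizing the unfaithful model as well lowers it to about 15%, and no further reduction is possible.

These results concern small-noise errors in a dense homogeneous array with stimulus-independent covariance. For $d\ge2$, they assume radial symmetry and the Markov covariance $A_\lambda$, whose kernel is no longer a simple exponential. Theorem 2 does not cover decoders that learn the correlation length and adjust their readout.

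## Appendix: Proof of Proposition 1

Equation 2.9 settles the inequality for functions supported in $[0,1]$. For larger supports the constraint $g\ge0$ must be used. We apply Weierstrass's method of fields of extremals (see Gelfand & Fomin, 1963), with one extremal for each possible end point $R$ of the support. We use standard Sturm comparison and oscillation theory (Zettl, 2005). The study of a ratio of eigenfunctions, and its comparison with a model equation, are ideas from work on eigenvalue gaps (Ashbaugh & Benguria, 1992; Kröger, 1992).

Fix $w$ and put $\delta=a_2-a_1>0$. Primes denote derivatives in $r$, and dots denote derivatives in $R$. The representation

$$K(r)=\text{const}\cdot e^{-wr}\int_0^\infty e^{-t}t^{\nu-1/2}\Big(1+\frac t{2wr}\Big)^{\nu-1/2}dt$$

shows that $K$ is decreasing and log-convex, since $\nu\ge1/2$. Thus $\kappa$ is positive and nonincreasing, with limit $w$. It satisfies $\kappa'=\kappa^2-w^2-q$.

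**A.1 The Extremals.** For $X=(g,y)$ and $\Pi=(\Pi_1,\Pi_2)$, consider the linear system

$$g'=\Pi_1,\qquad y'=\kappa y-g,\qquad \Pi_1'=(q-B)g+\Pi_2,\qquad \Pi_2'=Cy-\kappa\Pi_2 . \tag{A.1}$$

Any two solutions satisfy

$$(X\cdot\tilde\Pi)'=g'\tilde g'+(q-B)g\tilde g+Cy\tilde y . \tag{A.2}$$

In particular, $X\cdot\tilde\Pi-\tilde X\cdot\Pi$ is constant.

For $k=1,2$, let $\xi_k=(U_k,Y_k)$ solve

$$U_k'=-\kappa U_k+a_kY_k,\qquad Y_k'=\kappa Y_k-U_k . \tag{A.3}$$

Then $HU_k=\alpha_k^2U_k$. Substitution shows that

$$X=\xi_1-\xi_2,\qquad \Pi=(U_1'-U_2',\ a_2U_1-a_1U_2) \tag{A.4}$$

solves equation A.1. The map from $(\xi_1,\xi_2)$ to $(X,\Pi)$ is injective, and both solution spaces have dimension four. So every solution has this form.

For $R>0$, let $X_R=(g_R,y_R)$ and $\Pi_R$ be the solution with $\xi_1(R)=\xi_2(R)=(1,0)$. When $R=1$, the $U_k$ are those of equation 2.4. As $r\uparrow R$,

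$$g_R(r)\sim\frac\delta2(R-r)^2,\qquad y_R(r)\sim\frac\delta6(R-r)^3 . \tag{A.5}$$

The derivative $(\dot X_R,\dot\Pi_R)$ also solves equation A.1. At $r=R$ we have $X_R=\dot X_R=0$ and $\Pi_R=(0,\delta)$, while the first component of $\dot\Pi_R$ is $-\delta$. These two solutions therefore span all solutions with $X(R)=0$. By equation A.2,

$$X_R\cdot\dot\Pi_R=\dot X_R\cdot\Pi_R . \tag{A.6}$$

**Lemma 1.** *Let $R\ge1$, and let $r_0$ be the largest zero of $U_1$ in $(0,R)$, or $0$ if there is none. Then $z=U_2/U_1$ satisfies $z'>0$ on $(r_0,R)$. In particular, $g_R=U_1(1-z)>0$ there.*

*Proof.* Put $p=-U_1'/U_1$. We have $z(R)=1$, $z'(R)=0$, and

$$p'=p^2+\alpha_1^2-q,\qquad z''=2pz'-\delta z,\qquad (U_1^2z')'=-\delta U_1U_2 . \tag{A.7}$$

First let $R=1$. Then $U_1>0$, and $U_2$ changes sign once, from negative to positive. Since $U_1^2z'$ vanishes at both ends of $(0,1)$, it is positive inside. The product formula for $J_\nu$ gives $p'>0$, and $p$ maps $(0,1]$ onto $(-\infty,\kappa(1)]$.

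Still for $R=1$, put $N=z'^2-zz''$. Equation A.7 gives

$$(U_1^2N)'=-2p'U_1^2zz' .$$

Thus $U_1^2N$ starts from $0$, increases while $z<0$, and then decreases to the value $\delta$ at $r=1$. Hence $N>0$ on $(0,1]$. We mark the functions belonging to $R=1$ by a circle.

Now let $R>1$. Since $p(R)=\kappa(R)\le\kappa(1)$, we can define $T(r)\in(0,1]$ by $p_\circ(T(r))=p(r)$, starting at $r=R$, where $T(R)<R$. As long as $T(r)<r$, monotonicity of $q$ gives

$$p'(r)\ge p_\circ'(T(r))>0 .$$

So $T$ remains defined as $r$ decreases, and $T'\ge1$. A first point with $T(r)=r$ would lie in $(0,1)$. Uniqueness for the first equation of A.7 would then force $p=p_\circ$, and hence $T(r)=r$, on both sides of that point. This is impossible, so $T'\ge1$ throughout $(r_0,R)$.

Let $\varphi$ be the continuous polar angle of $(z,z')$, with $\varphi(R)=0$. It satisfies

$$-\varphi'=\Phi(p,\varphi),\qquad \Phi(p,\varphi)=\sin^2\varphi+\delta\cos^2\varphi-2p\sin\varphi\cos\varphi .$$

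For $R=1$ we have $0\le\varphi_\circ<\pi$ on $(0,1]$, and $\Phi(p_\circ,\varphi_\circ)=N_\circ/(z_\circ^2+z_\circ'^2)>0$. Consequently $\psi=\varphi_\circ\circ T$ satisfies

$$-\psi'=T'\,\Phi(p,\psi)\ge\Phi(p,\psi),\qquad \psi(R)\ge0 .$$

Comparison in the direction of decreasing $r$ gives $\varphi\le\psi<\pi$. Also $\varphi>0$ for $r<R$, because $\Phi(p,0)>0$. Therefore $z'>0$. ∎

Let $\zeta(R)$ be the largest zero of $g_R$ in $(0,R)$, or $0$ if there is none.

**Lemma 2.** *The following statements hold.*

1. *$\zeta(R)=0$ for $R\le1$.*
2. *If $\zeta(R)>0$, this zero is simple, and $X_R\cdot\Pi_R\le0$ there.*
3. *If $r>0$ and $\zeta(R)\le r<R$, then $y_R(r)>0$, and the vectors $X_R(r)$ and $\dot X_R(r)$ are linearly independent.*

*Proof.* Positivity of $y_R$ follows from $Ky_R=\int_r^RKg_R$. Linear dependence in part 3 would give a nonzero solution of equation A.1 with

$$X(r)=X(R)=0 . \tag{A.8}$$

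*The case $R\le1$.* By the min-max principle for the compressions of $\mathcal G$, the first two eigenvalues of $H_R$ are at least $\alpha_1^2$ and $\alpha_2^2$. By Sturm's oscillation theorem, $U_1$ has no zero in $(0,R)$, and $U_2$ has at most one. On the interval next to $R$ where $U_2>0$, equation A.7 gives $z'>0$, so $g_R>0$. Elsewhere $U_2\le0<U_1$. This proves part 1.

Suppose that equation A.8 holds. Restrict the component $g$ to $[r,R]$ and extend it by zero. It is not identically zero, since equation A.1 would then make the whole solution vanish. The function associated with it by equation 2.7 is the component $y$, also extended by zero. Equation A.2 gives $Q(g)=0$. By equation 2.9, $g$ is then a combination of the first two eigenfunctions of $H_1$. Such a combination is analytic and cannot vanish on $(0,r)$, a contradiction.

*The case $R>1$.* Let $\theta_k$ be the polar angle of $\xi_k$, with $\theta_k(R)=0$. Then

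$$-\theta_k'=\cos^2\theta_k+a_k\sin^2\theta_k-2\kappa\sin\theta_k\cos\theta_k . \tag{A.9}$$

As $r$ decreases, multiples of $\pi/2$ are crossed only upward. By Sturm comparison, $0<\theta_1<\theta_2$ for $r<R$.

While $\theta_1<\pi/2$, lemma 1 applies, and we claim that $\theta_2-\theta_1<\pi$. Otherwise $\xi_2=-t\xi_1$ at some point, with $t>0$. Equation A.3 would give $U_1^2z'=-t\delta U_1Y_1<0$ there, contradicting lemma 1.

It follows that if $\theta_2$ reaches $3\pi/2$, then $\pi/2\le\theta_1<3\pi/2$ at that point, and $g_R=U_1\le0$. Hence $\theta_2\le3\pi/2$ at all positive $r\in[\zeta(R),R)$. Considering separately $\theta_1<\pi/2$ and $\theta_1\ge\pi/2$, we obtain at all these points

$$0<\theta_2-\theta_1\le\pi . \tag{A.10}$$

Suppose that $\zeta(R)>0$. By lemma 1, $\pi/2\le\theta_1<3\pi/2$ at $\zeta(R)$, so $U_1=U_2\le0$ there. Equation A.4 gives

$$X_R\cdot\Pi_R=\delta\,y_RU_1\le0 .$$

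If the zero were double, $U_1$ and $U_2$ would have equal values and equal derivatives at both $\zeta(R)$ and $R$. Sturm comparison would then give $U_2$ at least two more zeros than $U_1$ on $[\zeta(R),R]$. But $U_1$ has one zero there, and $U_2$ has at most two. This proves part 2.

Finally, equation A.8 would give nonzero solutions $\tilde\xi_1,\tilde\xi_2$ of equation A.3 that agree at both $r$ and $R$. After a common change of sign, their angles $\tilde\theta_1,\tilde\theta_2$ start at $R$ from the same value in $[0,\pi)$. Equation A.9 is $\pi$-periodic in the angle, and its solutions cannot cross. At $r$ we therefore have

$$\theta_1\le\tilde\theta_1<\tilde\theta_2<\theta_2+\pi .$$

By equation A.10, $0<\tilde\theta_2-\tilde\theta_1<2\pi$. The two vectors cannot agree at $r$, which proves part 3. ∎

**A.2 The Extremals Cover All Admissible States.** The function $\zeta$ is continuous. This follows from continuous dependence on $R$, because its positive values are simple zeros of $g_R$ and $g_R''(R)=\delta>0$. Wherever $\zeta>0$, part 3 of lemma 2 gives $\dot g_R(\zeta(R))\ne0$. So $\zeta$ is smooth there, with a nonzero derivative.

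As $R\to\infty$, we have $q\to0$ and $\kappa\to w$. Hence $g_R(R-t)$ converges, locally uniformly in $t$, to

$$\cos\alpha_1t+\frac w{\alpha_1}\sin\alpha_1t-\cos\alpha_2t-\frac w{\alpha_2}\sin\alpha_2t .$$

This nonzero function has mean zero, so it is negative for some $t>0$. Thus $\zeta(R)\to\infty$.

On each component of the set $\{\zeta>0\}$, the function $\zeta$ starts from zero and is strictly monotone. There is therefore just one component, and $\zeta$ maps it increasingly onto $(0,\infty)$.

Fix $r>0$ and let $R$ run through $(r,\zeta^{-1}(r)]$. By lemma 2, the ratio $g_R(r)/y_R(r)$ has a nonzero derivative in $R$. It starts from $+\infty$, by equation A.5, and ends at $0$. Every pair $(g,y)$ with $g\ge0$ and $y>0$ consequently has a unique representation

$$(g,y)=t\,X_R(r),\qquad t>0,\quad r<R\le\zeta^{-1}(r). \tag{A.11}$$

By the inverse function theorem, $t$ and $R$ depend smoothly on $(r,g,y)$, up to and including the boundary $g=0$.

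**A.3 Completion of the Square.** The form $Q$ is continuous on $H_0^1(0,\infty)$, by Hardy's inequality and the boundedness of $\mathcal G$. It is thus enough to treat smooth $g\ge0$ with compact support in $(0,\infty)$.

Choose $R_1$ to the right of the support. Add to $g$ a small positive multiple of $g_{R_1}$, cut off smoothly a little to the left of $R_1$ and extended by zero to the right of $R_1$. By continuity, it suffices to prove equation 2.8 for the result, which we again call $g$. This function is nonnegative and of class $C^1$. It has $y>0$ on $(0,R_1)$, and $(g,y)$ is a constant multiple of $X_{R_1}$ just to the left of $R_1$.

Represent $(g(r),y(r))$ by equation A.11, with $C^1$ functions $t(r)$ and $R(r)$. In what follows, $X$, $\Pi$, and their partial derivatives are those of the extremal $R(r)$, evaluated at $r$. Both $(g,y)$ and the extremal satisfy $y'=\kappa y-g$. Differentiating equation A.11 therefore gives

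$$t'X+tR'\dot X=(g'-t\Pi_1,\ 0).$$

Put $S(r)=t^2X\cdot\Pi$. By equations A.2 and A.6,

$$
\begin{aligned}
S'&=t^2\Pi_1^2+(q-B)g^2+Cy^2+2t\,\Pi\cdot(t'X+tR'\dot X)\\
&=g'^2+(q-B)g^2+Cy^2-(g'-t\Pi_1)^2 .
\end{aligned}
$$

As $r\uparrow R_1$, we have $S(r)\to0$. If $r$ lies to the left of the support of $g$, then $r=\zeta(R(r))$, and part 2 of lemma 2 gives $S(r)\le0$. Therefore

$$\int_r^{R_1}\big[g'^2+(q-B)g^2+Cy^2\big]\ \ge\ -S(r)\ \ge\ 0 .$$

Letting $r\to0$ proves proposition 1. ∎
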